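# Dynamic Pricing through Active Learning: Monotone Prices for General Priors and Reservation Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer sells a fixed stock over a finite season and learns the customer arrival rate from sales alone. Aviv and Pazgal (2005) proved that, with a Gamma prior and exponential reservation prices, the optimal price jumps up at each sale and rises with the time remaining. We remove both distributional assumptions. We allow any prior with finite moments, and any reservation price distribution whose revenue per visitor vanishes at high prices. The optimal price is then monotone in inventory, in remaining time and in the likelihood ratio order of beliefs. It weakly rises at a sale and weakly falls between sales, and does so strictly when the purchase probability is differentiable. We also study the effect of uncertainty. For exponential and heavy-tailed generalized Pareto reservation prices, every nondegenerate prior with finite moments calls for a price above the certainty-equivalent price, and the price under a Gamma prior increases with the coefficient of variation. Among distributions with a continuous, positive, nondecreasing hazard rate, the optimal price is never below the certainty-equivalent price exactly when the distribution is exponential above the monopoly price. Finally, optimal revenue need not be concave in inventory, even in the original model.

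*Keywords:* Dynamic Pricing, Bayesian Learning, Revenue Management, Monotone Policies, Certainty Equivalence.

# 1 Introduction

A store that has bought its whole stock of a seasonal item must set prices before it knows whether the item will be popular. Each sale removes a unit and brings good news about the market. Each quiet day shortens the season and brings bad news. It is natural to mark up after the first event and down after the second. However, the price also governs how quickly the store learns, so this rule needs a proof.

Aviv and Pazgal (2005) gave one for a Gamma prior on the arrival rate and exponential reservation prices (their Theorem 4). These assumptions reduce the problem to ordinary differential equations in a single variable, and the reduction is not available in general. Their computations also indicated that the price falls with inventory, that the price rises with uncertainty, and that revenue is concave in inventory.

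Our main result, Theorem 3, shows that the price pattern needs neither assumption. The prior may be any distribution with finite moments and positive mean. The purchase probability $\alpha(p)$ may be any one with $p\alpha(p)\to0$ that allows positive revenue. No density, hazard rate condition or concavity of the revenue curve is required. The theorem adds monotonicity in inventory and in beliefs, and so splits the jump at a sale into a scarcity effect and an information effect, each nonnegative.

The effect of uncertainty does depend on the reservation prices. For exponential and heavy-tailed generalized Pareto distributions, we prove that uncertainty raises the price above its certainty-equivalent level, and that the price is monotone in the coefficient of variation of a Gamma prior (Theorem 5). Within the usual class of continuous nondecreasing hazard rates, the first conclusion holds for all priors only when the relevant part of the distribution is exponential (Theorem 6). Concavity in inventory turns out to be false for Gamma priors with high uncertainty and long seasons (Proposition 8).

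We describe the model in §2 and the optimal policy in §3. Section 4 concerns uncertainty, §5 returns to the exponential-Gamma case, and §6 concludes. Proofs are in the Appendix.

## 1.1 Relevant Literature

For a known arrival rate and regular demand, Gallego and van Ryzin (1994) prove that the price is monotone in stock and time, and that revenue is concave in both. Zhao and Zheng (2000) treat nonhomogeneous demand. In those models the price is a function of the marginal value of a unit. Learning breaks this link, and Proposition 8 shows that concavity in stock cannot be the basis of a proof here.

The closest later work on learning an arrival rate from sales has no deadline. Araman and Caldentey (2009) derive structural properties of a discounted model with a two-point prior. Farias and Van Roy (2010) study a discounted model with a Gamma prior, and prove that the prices of their decay balancing heuristic respond in the appropriate directions to inventory and uncertainty. Mason and Välimäki (2011) show that learning raises the price of a single asset when arrivals are unobserved. Gershkov, Moldovanu and Strack (2018) study mechanisms for strategic customers under unknown demand. For the optimal policy with a deadline and several units, we know of no structural theorem stronger than that of Aviv and Pazgal.

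Several of our tools have precedents. Our description of the price through the marginal value of time is a finite-horizon counterpart of the balance condition of Farias and Van Roy. Time changes of point processes are standard (Brémaud 1981). The optimality proof is a concave sufficiency argument of the type of Mangasarian (1966). Our comparison of trajectories extends the no-crossing idea in the proof of Aviv and Pazgal, which they credit to Robert Israel. The concavity test behind Theorem 6 is familiar from the theory of saving under risk (Rothschild and Stiglitz 1971).

# 2 The Model

A seller has $q$ units and $t$ units of time. There is no replenishment, discounting or salvage value. Customers arrive in a Poisson process of unknown rate $\Lambda$. A customer facing price $p\ge0$ buys one unit with probability $\alpha(p)$, the known probability that her reservation price is at least $p$. Thus $\alpha$ is nonincreasing and left-continuous. We assume throughout that

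$$\lim_{p\to\infty}p\,\alpha(p)=0,\qquad r:=\max_{p\ge0}p\,\alpha(p)>0 .$$

Step functions are allowed, so finite price menus are included. The seller observes sales but not visits.

## 2.1 The learning process

Let $\mathcal B$ be the set of distributions on $[0,\infty)$ with all moments finite and positive mean. The prior is some $\pi\in\mathcal B$, with mean $\mu$. Call $x=\int\alpha(p(s))\,ds$ the *exposure* accumulated so far. After $n$ sales and exposure $x$, the posterior is

$$\pi^{n,x}(d\lambda)=\frac{\lambda^ne^{-\lambda x}\pi(d\lambda)}{M_n(x)},\qquad M_n(x)=\int\lambda^ne^{-\lambda x}\pi(d\lambda).$$

It belongs to $\mathcal B$, and its mean is $\mu_n(x)=M_{n+1}(x)/M_n(x)$. We write $\pi^+=\pi^{1,0}$ for the belief just after an immediate sale. Since $M_n'=-M_{n+1}$,

$$\mu_n'=-\mu_n(\mu_{n+1}-\mu_n),\qquad \mu_{n+1}/\mu_n=1+cv^2(\pi^{n,x}),\tag{1}$$

where $cv$ denotes the coefficient of variation.

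Write $\pi\preceq\pi'$ if $\mu_n(x;\pi)\le\mu_n(x;\pi')$ for all $n\ge1$ and $x\ge0$. This order is preserved when both beliefs are updated on the same history. It is implied by the likelihood ratio order, which survives updating and orders means. By (1), $\pi\preceq\pi^+$.

## 2.2 A dynamic pricing model

A policy sets the price as a Borel function of the elapsed time and the earlier sale times. Let $J_q(t,\pi)$ be the supremum of expected revenue, with $J_0=0$.

One unit of exposure at price $p$ takes $1/\alpha(p)$ units of time. If time carries a charge $y>0$, the seller faces the static problem

$$H(y)=\max_{p:\,\alpha(p)>0}\Big\{p-\frac{y}{\alpha(p)}\Big\}.\tag{2}$$

Let $P(y)$ be its largest maximizer.

**Lemma 1** *The function $H$ is finite and convex, with all subgradients at most $-1$. It is positive on $(0,r)$, and $H(r)=0$. The function $P$ is nonincreasing, and $-1/\alpha(P(y))\in\partial H(y)$. Outside a countable set of $y$, the set $\partial H(y)$ is a singleton and the maximizer in (2) is unique. If $\alpha$ is differentiable at every $p>0$ with $\alpha(p)>0$, then $P$ is strictly decreasing on $(0,r]$.*

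# 3 Optimal Policies

The right charge is the marginal value of time per expected visitor.

**Proposition 2** *For $q\ge1$ and $\pi\in\mathcal B$, the function $J_q(\cdot,\pi)$ is continuously differentiable. Put $y_q(t,\pi)=\mu^{-1}\partial_tJ_q(t,\pi)$ and $y_0=0$. Then $y_q\in(0,r]$, and the feedback rule*

$$p_q(t,\pi)=P(y_q(t,\pi))$$

*is optimal. Every optimal policy agrees with it at almost every time before the first sale. Let $T(x)$ be the time remaining if exposure reaches $x$ without a sale, and let $y(x)=y_q(T(x),\pi^{0,x})$. Then*

$$y'(x)=\mu_1(x)\big[y(x)-y_{q-1}(T(x),\pi^{1,x})\big],\qquad T'(x)\in\partial H(y(x))\ \text{ a.e.}\tag{3}$$

*Under the optimal policy,*

$$y_q(t,\pi)=r\,\frac{E[\Lambda\,\mathbf 1\{\text{some stock remains at the deadline}\}]}{E[\Lambda]}.\tag{4}$$

Equation (3) takes the place of the price equation of Aviv and Pazgal. It leads to our main result.

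**Theorem 3** *Let $\alpha$ be as in §2, and let $\pi,\pi'\in\mathcal B$, $q\ge1$ and $t>0$.*

*(i) For $q\ge2$, $\;p_q(t,\pi)\le p_{q-1}(t,\pi)\le p_{q-1}(t,\pi^+)$.*

*(ii) The price $p_q(t,\pi)$ is nondecreasing in $t$.*

*(iii) If $\pi\preceq\pi'$, then $p_q(t,\pi)\le p_q(t,\pi')$.*

*(iv) Between sales, the posted price is nonincreasing in time.*

*(v) $J_q$ is strictly increasing and strictly concave in $t$, and $J_q-J_{q-1}$ is strictly increasing in $t$.*

*Suppose also that $\alpha$ is differentiable at every $p>0$ with $\alpha(p)>0$. Then the first inequality in (i) is strict, and the monotonicity in (ii) and (iv) is strict. The second inequality in (i) is strict unless $\pi^+$ is a point mass. The inequality in (iii) is strict if $\pi^+$ has a smaller mean than $(\pi')^+$.*

For Gamma priors and $\alpha(p)=e^{-p}$, parts (i) and (ii) give Theorem 4 of Aviv and Pazgal at every positive horizon, and part (v) gives their Theorem 5. The first inequality in (i) is the scarcity effect seen in their Figure 1. The second is the information effect.

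The order in (iii) cannot be replaced by stochastic dominance. Take $\alpha(p)=e^{-p}$, and let $\delta_\lambda$ denote a point mass. The prior $\frac12\delta_1+\frac12\delta_2$ dominates $\frac12\delta_0+\frac12\delta_2$. After any history with a sale, however, its mean is below $2$, while the other posterior is $\delta_2$. By (iii), the dominating prior has the strictly lower price.

# 4 Uncertainty and Certainty Equivalent Prices

The certainty-equivalent heuristic posts $p_q(t,\delta_\mu)$, the price that would be optimal if $\Lambda$ were known to equal its current mean. To compare it with the optimal price, we use the *power condition*

$$\alpha(P(y))=a(y):=\beta y^k\quad(0<y<r),\qquad\text{for some }\beta>0,\ k\ge1.\tag{5}$$

The first-order condition in (2) shows that (5) holds with $k=1$ for exponential reservation prices. It holds with $k=1/(1-\gamma)$ for the generalized Pareto law $\alpha(p)=(1+\gamma p)^{-1/\gamma}$, $0<\gamma<1$. Under (5), $P(y)=H(y)+y^{1-k}/\beta$ is strictly decreasing on $(0,r)$.

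Consider a Gamma prior with shape $m$, and put $c=1/m=cv^2$. The value $m=\infty$ stands for a known rate. By rescaling time, the problem depends only on $q$, $m$ and $R=\mu t$. We write $J_q^*(R,m)$ and $p_q^*(R,m)$ for the revenue and price, and $Y_q(R,m)=\partial_RJ_q^*(R,m)$ for the value of $y_q$. A sale moves the state to $(q-1,(1+c)R,m+1)$.

**Lemma 4** *Assume (5), and let $q\ge1$, $m\in(0,\infty]$ and $R>0$. The elasticity $\varepsilon_q(R,m)=-R\,\partial_RY_q/Y_q$ lies in $(0,1/k)$ and is strictly increasing in $R$. For $q\ge2$,*

$$\varepsilon_q(R,m)<\varepsilon_{q-1}((1+c)R,m+1).$$

This lemma lets us compare a general prior with a Gamma prior of the same mean.

**Theorem 5** *Assume (5). Let $q\ge1$, $t>0$ and $m\in(0,\infty]$. Suppose that $\pi\in\mathcal B$ satisfies*

$$cv^2(\pi^{n,x})\ge\frac1{m+n}\qquad\text{for all }0\le n<q,\ x\ge0.\tag{6}$$

*Then $p_q(t,\pi)\ge p_q^*(\mu t,m)$, strictly if $cv^2(\pi)>1/m$. In particular:*

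*(i) For $R>0$, the price $p_q^*(R,m)$ is strictly decreasing in $m$, and hence strictly increasing in the coefficient of variation.*

*(ii) For every $\pi\in\mathcal B$ that is not a point mass, $p_q(t,\pi)>p_q(t,\delta_\mu)$.*

Part (i) proves the pattern in Figure 2 of Aviv and Pazgal. Part (ii) says that, under (5), a passive learner who is still uncertain always charges too little.

Condition (6) cannot be replaced by a general ranking through mean-preserving spreads. Take $\alpha(p)=e^{-p}$ and $q=1$. Compare $\frac12\delta_1+\frac12\delta_3$ with its spread $\frac12\delta_1+\frac14\delta_2+\frac14\delta_4$. Let $\xi$ be the exposure at the deadline if no sale occurs, and let $y=y(0)$. By (3), $M_1(x)y(x)$ is constant and $T'(x)=-1/y(x)$. Hence $Ry=1-M_0(\xi)$ and $M_1(\xi)=2ey$, so

$$(R+2e)\,y=1+M_1(\xi)-M_0(\xi).$$

As $R\to\infty$, $e^{-\xi}$ is of order $1/R$. The difference $M_1(\xi)-M_0(\xi)$ is then of order $R^{-3}$ for the first prior and $R^{-2}$ for its spread. For long seasons the spread therefore has the lower price.

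The shape of the reservation prices matters as well.

**Theorem 6** *Let $\alpha(p)=\exp(-\int_0^ph)$ on $[0,\bar p)$, where $\bar p\le\infty$, the hazard rate $h$ is continuous, positive and nondecreasing, and $\int_0^{\bar p}h=\infty$. Let $p^0$ maximize $p\alpha(p)$. The following are equivalent.*

*(a) $p_q(t,\pi)\ge p_q(t,\delta_\mu)$ for all $q\ge1$, $t>0$ and $\pi\in\mathcal B$.*

*(b) The same inequality holds for all $q\ge1$, $t>0$ and all two-point priors.*

*(c) The hazard rate is constant on $[p^0,\bar p)$.*

Thus with linear demand, for example, there are states in which uncertainty calls for a price below the certainty-equivalent price.

# 5 The Exponential-Gamma Case

In the original model we can also determine how large the price jump can be.

**Proposition 7** *Let $\alpha(p)=e^{-p}$ and $m\in(0,\infty]$. The price $p_q^*(R,m)$ is a strictly convex function of $\ln R$, with slope in $(0,1)$. For $q\ge2$, the jump $p_{q-1}^*((1+c)R,m+1)-p_q^*(R,m)$ is strictly increasing in $R$. It tends to $0$ as $R\to0$, and to*

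$$\ln\frac q{q-1}+\ln(1+c)\qquad\text{as }R\to\infty .$$

The last result concerns the value of stock.

**Proposition 8** *Let $\alpha(p)=e^{-p}$ and $m\in(0,\infty]$. Then*

$$\lim_{R\to\infty}\big[J_2^*(R,m)-2J_1^*(R,m)\big]=\ln\frac{1+c}2-\frac c{1+c}.$$

When the coefficient of variation is $2$, the limit is $\ln2.5-0.8>0$. For sufficiently long seasons the second unit is then worth more than the first, and the excess is unbounded as $c$ grows. Intuitively, the first sale reveals the scale of the market, and only a seller with a second unit can use that information. The concavity in inventory suggested by Aviv and Pazgal therefore fails in general, although the price is monotone in inventory.

# 6 Summary

Marking up at a sale and down between sales is optimal for every prior with finite moments and every purchase probability of §2. In the same generality, the price is monotone in stock, time and the likelihood ratio order.

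The response to uncertainty is less robust. We proved a price premium under the power condition, and showed that among continuous nondecreasing hazard rates it holds for all priors only in the exponential-tail case. We have not classified the remaining reservation price distributions. For procurement, Proposition 8 shows that a seller who adds units only until the next one stops paying can miss the optimal order.

# Appendix: Proofs of Theorems and Propositions

**Proof of Lemma 1.** Give the objective in (2) the value $-\infty$ where $\alpha=0$. It is upper semicontinuous, and it tends to $-\infty$ as $p\to\infty$ because $p\alpha(p)\to0$. The maximizers therefore form a nonempty compact set. Writing the objective as $(p\alpha(p)-y)/\alpha(p)$ gives the sign of $H$.

The function $H$ is a maximum of affine functions with slopes at most $-1$, and every maximizer $p$ supplies the subgradient $-1/\alpha(p)$. A convex function is differentiable outside a countable set. At a point of differentiability $\alpha(p)$ is determined, and so is $p=H(y)+y/\alpha(p)$.

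Let $p,p'$ be maximizers at $y<y'$, and put $\Delta=1/\alpha(p)-1/\alpha(p')$. Optimality gives $y\Delta\le p-p'\le y'\Delta$. Hence $\Delta\ge0$ and $p\ge p'$.

Finally, $P(y)>0$ for $y\le r$. Under differentiability, the first-order condition $\alpha(p)^2+y\alpha'(p)=0$ determines $y$ from $p=P(y)$. So $P$ is injective on $(0,r]$. ■

**Proof of Proposition 2 and Theorem 3.** We construct functions $y_q$ by induction, starting from $y_0=0$, and identify them with $\mu^{-1}\partial_tJ_q$ in Step 6. Assume that the conclusions of Steps 1–7 hold for all smaller inventories and all beliefs. In particular $0\le y_{q-1}\le r$, and $y_{q-1}(t,\pi^{1,x})$ is continuous in $(t,x)$.

*Step 1: Euler paths exist.* Let $\mathcal U$ be the set of measurable functions $u:[0,t]\to[0,1]$. It is convex, and it is compact and metrizable in the weak\* topology of $L^\infty$. For $u\in\mathcal U$, put $X(s)=\int_0^su$ and define $\eta$ by

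$$M_1(X(s))\,\eta(s)=rM_1(X(t))+\int_s^tM_2(X(\sigma))\,y_{q-1}(t-\sigma,\pi^{1,X(\sigma)})\,u(\sigma)\,d\sigma.\tag{7}$$

Since $M_1'=-M_2$, we have $rM_1(t)/M_1(0)\le\eta\le r$.

Let $A(y)=\{b>0:-1/b\in\partial H(y)\}$. This is a nonempty compact interval in $(0,1]$. Both endpoints are nondecreasing in $y$. The lower one is lower semicontinuous and the upper one is upper semicontinuous. Call $u$ an *Euler path* for $(q,t,\pi)$ if $u(s)\in A(\eta(s))$ almost everywhere.

Let $\Gamma(u)$ be the set of $w\in\mathcal U$ with $w(s)\in A(\eta(s))$ almost everywhere. It is nonempty and convex. If $u_j\to u$ weak\*, then $X_j\to X$ uniformly, so $\eta_j\to\eta$ pointwise by (7). Suppose also that $w_j\in\Gamma(u_j)$ and $w_j\to w$. Fatou's lemma, applied to the two endpoints of $A$ on each measurable set, gives $w\in\Gamma(u)$. Thus $\Gamma$ has a closed graph.

A correspondence with a closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point (Glicksberg 1952). A fixed point of $\Gamma$ is an Euler path.

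*Step 2: Exposure as the clock.* On an Euler path $u$ is bounded away from zero, so $X$ has a Lipschitz inverse. Put $\xi=X(t)$. For $x=X(s)$, put $T(x)=t-s$, $y(x)=\eta(s)$ and $z(x)=y_{q-1}(T(x),\pi^{1,x})$. Then $z$ is continuous, and differentiating (7) gives

$$y'=\mu_1(y-z),\qquad T'\in\partial H(y)\ \text{a.e.},\qquad T(0)=t,\quad T(\xi)=0,\quad y(\xi)=r.\tag{8}$$

The tail of the path from exposure $x$ is an Euler path for $(q,T(x),\pi^{0,x})$.

*Step 3: Weak comparison.* Take Euler paths, labelled $(1)$ and $(2)$, for states satisfying

$$1\le q_2\le q_1=q,\qquad t_1\le t_2,\qquad\pi_1\preceq\pi_2.\tag{9}$$

We claim that $y^{(1)}(0)\ge y^{(2)}(0)$.

First assume that $y^{(2)}\ge z^{(2)}$ along the second path. Put $\nu_i(x)=\mu_1(x;\pi_i)$, so that $\nu_1\le\nu_2$. Put $d=y^{(2)}-y^{(1)}$ on $[0,\xi_1\wedge\xi_2]$. By (8),

$$d'=(\nu_2-\nu_1)\big(y^{(2)}-z^{(2)}\big)+\nu_1\big(d+z^{(1)}-z^{(2)}\big).\tag{10}$$

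Suppose that $d(0)>0$. As long as $d>0$, monotonicity of $\partial H$ gives $T_1'\le T_2'$ almost everywhere, and hence $T_1\le T_2$. The comparison for smaller inventories then gives $z^{(1)}\ge z^{(2)}$, so $d'\ge0$ by (10). Consequently $d>0$ and $T_1\le T_2$ hold up to and including $\xi_1\wedge\xi_2$. At that point $T_1=0$, so $y^{(1)}=r$ and $y^{(2)}>r$. This is impossible.

It remains to justify the assumption $y^{(2)}\ge z^{(2)}$. If $q_2<q$, it follows by induction from $\pi_2^{0,x}\preceq\pi_2^{1,x}$. So the claim is proved when $q_2<q$. Apply that case to the tail of any path with inventory $q$ and to the state $(q-1,T(x),\pi^{1,x})$. This shows that $y\ge z$ on every path with inventory $q$; for $q=1$ this is immediate from $z=0$. The claim now follows for $q_2=q$ as well.

In particular, all Euler paths for a given state have the same initial value. Define $y_q(t,\pi)$ to be that value. Taking tails gives $y(x)=y_q(T(x),\pi^{0,x})$. We have shown that

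$$y_{q_1}(t_1,\pi_1)\ge y_{q_2}(t_2,\pi_2)\qquad\text{under (9)}.\tag{11}$$

*Step 4: Continuity.* Let $(t_j,x_j)\to(t,x)$, and take Euler paths $u_j$ for $(q,t_j,\pi^{0,x_j})$, extended by zero to a common interval. Every subsequence has a weak\* convergent subsequence. As in Step 1, its limit is an Euler path for $(q,t,\pi^{0,x})$, and the initial values converge by (7). Hence $y_q(t,\pi^{0,x})$ is continuous in $(t,x)$. Applying this to $\pi^+$ gives the continuity needed at the next inventory level.

*Step 5: Strict comparison.* Assume (9), with $t_1>0$ and $d(0)=0$. If $d'(0)>0$, then $d>0$ on some interval $(0,\delta)$, and so $T_1\le T_2$ there. But (11), applied to the tails, then gives $d\le0$. Thus $d'(0)\le0$. Both terms of (10) are nonnegative at $0$, so both vanish:

$$z^{(1)}(0)=z^{(2)}(0),\qquad(\nu_2-\nu_1)(0)\,\big(y^{(2)}-z^{(2)}\big)(0)=0.\tag{12}$$

We draw three consequences.

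(a) *For $t>0$, $y_q(t,\pi)>y_{q-1}(t,\pi)$.* For $q=1$ this is positivity. For $q\ge2$, equality would contradict the first part of (12) and the inductive form of (a). Together with (11), this gives $y>z$ on $[0,\xi)$. By (8), $y$ is strictly increasing along the path. In particular $y_q(t,\pi)<r$ for $t>0$.

(b) *For $t>0$, if $\pi_1\preceq\pi_2$ and $\nu_1(0)<\nu_2(0)$, then $y_q(t,\pi_1)>y_q(t,\pi_2)$.* Equality would contradict the second part of (12).

(c) *$y_q(t,\pi)$ is strictly decreasing in $t$.* The case $t_1=0$ follows from (a). For $0<t_1<t_2$ and $q\ge2$, equality would contradict (12) and the inductive form of (c). For $q=1$, the product $M_1(x)y(x)$ is constant. So $y(0)$ determines the strictly increasing function $y$, the endpoint $\xi$, and $T'$ almost everywhere. It therefore determines $t$.

*Step 6: Optimality.* Since $y$ is strictly increasing, Lemma 1 gives $u=\alpha(P(\eta))$ almost everywhere. The Euler path is thus generated by the price schedule $p=P(\eta)$.

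Consider any policy for any horizon $\hat t$, and let $\hat p(s)$ be its price schedule before the first sale. Let $\hat X(s)=\int_0^s\alpha(\hat p)$. The first sale time has density $\alpha(\hat p(s))M_1(\hat X(s))$. The expected revenue of the policy is therefore at most

$$K(\hat p)=\int_0^{\hat t}\alpha(\hat p(s))\,M_1(\hat X(s))\big[\hat p(s)+J_{q-1}(\hat t-s,\pi^{1,\hat X(s)})\big]\,ds,$$

with equality if it continues optimally after that sale.

For $x<\hat\xi:=\hat X(\hat t)$, let $\hat T(x)$ be the time remaining when exposure first reaches $x$. Write $\hat p(x)$ for the price at that time, and put $\hat\tau(x)=1/\alpha(\hat p(x))$, which is finite almost everywhere. For $x\ge\hat\xi$, set $\hat p=\hat\tau=\hat T=0$. Changing variables gives

$$K(\hat p)=\int_0^\infty M_1(x)\big[\hat p(x)+J_{q-1}(\hat T(x),\pi^{1,x})\big]\,dx,\qquad\hat T(x)+\int_0^x\hat\tau\le\hat t.\tag{13}$$

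The inequality allows for time spent at prices with $\alpha=0$. Define $p(x)$, $\tau(x)$ and $T(x)$ in the same way for the Euler path. For this path $T(x)+\int_0^x\tau=t$ for all $x$. Extend $y$ and $z$ by the value $r$ on $(\xi,\infty)$. Since $M_1(\infty)=0$, (7) becomes

$$M_1(x)\,y(x)=\int_x^\infty M_2\,z\qquad(x\ge0).\tag{14}$$

For almost every $x$,

$$\hat p-y\hat\tau\le H(y)=p-y\tau,\tag{15}$$

$$J_{q-1}(\hat T,\pi^{1,x})-J_{q-1}(T,\pi^{1,x})\le\mu_1z\,(\hat T-T).\tag{16}$$

In (15), the extended regions are covered by $H\ge0$ on $(0,r]$ and $H(r)=0$. For $x<\xi$, (16) is the concavity of $J_{q-1}$ in time. For $x>\xi$, it is the bound $J_{q-1}(\hat T,\pi^{1,x})\le r\mu_1\hat T$.

Multiply (15) and (16) by $M_1$ and integrate. Using (14), Fubini's theorem and (13),

$$\begin{aligned}K(\hat p)-K(p)&\le\int_0^\infty M_1y\,(\hat\tau-\tau)+\int_0^\infty M_2z\,(\hat T-T)\\&=\int_0^\infty M_2(x)z(x)\Big[\int_0^x(\hat\tau-\tau)+\hat T(x)-T(x)\Big]dx\\&\le\mu\,y_q(t,\pi)\,(\hat t-t).\end{aligned}\tag{17}$$

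Taking $\hat t=t$ shows that $p$ maximizes $K$.

Any other maximizer satisfies (15) with equality almost everywhere. On $[0,\xi)$ we have $H(y)>0$, so $\hat\xi\ge\xi$. By Lemma 1, $\hat p(x)=p(x)$ for almost every $x<\xi$. These prices use up all the time $t$, so the two schedules agree almost everywhere. In particular the Euler path is unique. By Step 4, its exposure function depends continuously on the state $(t,x)$.

Following $p$ until the first sale and then continuing by induction is therefore a Borel policy, jointly in that state. It attains $K(p)$. Hence $J_q(t,\pi)=K(p)$, and the rule $P(y_q)$ is optimal. By (17),

$$J_q(\hat t,\pi)\le J_q(t,\pi)+\mu\,y_q(t,\pi)\,(\hat t-t)\qquad\text{for all }t,\hat t\ge0 .$$

Since $y_q$ is continuous, $J_q$ is concave in time with derivative $\mu y_q$.

*Step 7: Conclusions.* Equation (3) is (8). For (4), evaluate (14) at $0$ to get

$$\mu\,y(0)=rM_1(\xi)+\int_0^\xi M_1(x)\,\mu_1(x)z(x)\,dx .$$

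Here $M_1(\xi)=E[\Lambda\mathbf 1\{\text{no sale}\}]$, and $M_1(x)$ is the density of the exposure at the first sale. By induction, $\mu_1(x)z(x)/r$ is the conditional expectation of $\Lambda\mathbf 1\{\text{some stock remains}\}$ given that sale. This proves (4).

Since $P$ is nonincreasing, (11) gives parts (i)–(iii) of Theorem 3, and Step 5(a) gives (iv). Part (v) follows from $\partial_tJ_q=\mu y_q>0$ and Steps 5(a) and 5(c). The strict statements follow from Step 5 and Lemma 1. For the second inequality in (i), apply Step 5(b) to $\pi\preceq\pi^+$. By (1), $\mu_1(0)<\mu_2(0)$ unless $\pi^+$ is a point mass. ■

**Proof of Lemma 4.** Consider first the no-sale path of any prior. Put $R(x)=\mu_0(x)T(x)$ and $v(x)=cv^2(\pi^{0,x})$. Under (5), $H'=-1/a$ on $(0,r)$. So (1) and (8) give, on $[0,\xi)$,

$$R'=-\mu_0\Big(\frac1{a(y)}+vR\Big),\qquad y'=\mu_0(1+v)(y-z).\tag{18}$$

For a Gamma prior, $v=c$. Write $Y(R)=Y_q(R,m)$ and $Z(R)=Y_{q-1}((1+c)R,m+1)$, with $Z=0$ if $q=1$. Since $y(x)=Y(R(x))$ and $R'<0$, the function $Y$ is continuously differentiable on $(0,\infty)$, and

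$$-Y'\Big(\frac1{a(Y)}+cR\Big)=(1+c)(Y-Z),\qquad Y(0)=r.\tag{19}$$

The same is true of $Z$, so $Y$ is twice continuously differentiable. With $W=R\,a(Y)$,

$$\varepsilon:=\varepsilon_q(R,m)=(1+c)\Big(1-\frac ZY\Big)\frac W{1+cW}.\tag{20}$$

Thus $\varepsilon>0$, because $Y>Z$ by Step 5. Also $W\to0$ and $\varepsilon\to0$ as $R\to0$.

Let $D=R\,d/dR$ and $\phi(\varepsilon)=\varepsilon(1-k\varepsilon)$. For $q\ge2$, put $\tilde\varepsilon=-DZ/Z=\varepsilon_{q-1}((1+c)R,m+1)$. We have $DW=W(1-k\varepsilon)$ and $D(Z/Y)=(Z/Y)(\varepsilon-\tilde\varepsilon)$. Differentiating (20) gives

$$D\varepsilon=\frac{\phi(\varepsilon)}{1+cW}+b\,(\tilde\varepsilon-\varepsilon),\qquad b=(1+c)\frac ZY\,\frac W{1+cW}\ge0,\tag{21}$$

where the last term is absent if $q=1$. We prove by induction on $q$, for all $m$, that

$$0<\varepsilon<1/k,\qquad D\varepsilon\ge\frac{\phi(\varepsilon)}{1+cW}.\tag{22}$$

For $q=1$, (21) is a logistic equation. Its solution is small near $R=0$ and cannot reach the equilibrium $1/k$.

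Let $q\ge2$. At the state after a sale, the quantity corresponding to $cW$ is

$$\frac c{1+c}\,(1+c)R\,a(Z)=cR\,a(Z)\le cW .$$

The induction hypothesis therefore gives $0<\tilde\varepsilon<1/k$ and $D\tilde\varepsilon\ge\phi(\tilde\varepsilon)/(1+cW)$. For small $R$ this implies $D\tilde\varepsilon\ge\tilde\varepsilon/2$, and hence

$$1-\frac ZY\le1-\frac Zr\le\ln\frac rZ=\int_0^R\tilde\varepsilon(\rho)\,\frac{d\rho}\rho\le2\tilde\varepsilon(R).$$

By (20), $\varepsilon\le2(1+c)W\tilde\varepsilon<\tilde\varepsilon$ for small $R$. For all $R>0$, subtracting (21) gives

$$D(\tilde\varepsilon-\varepsilon)\ge\Big[\frac{1-k(\varepsilon+\tilde\varepsilon)}{1+cW}-b\Big](\tilde\varepsilon-\varepsilon).$$

An integrating factor shows that $\tilde\varepsilon-\varepsilon$ stays positive. So $\varepsilon<\tilde\varepsilon<1/k$, and (21) yields (22). Finally, (22) gives $D\varepsilon>0$. ■

**Proof of Theorem 5.** Keep the notation above. Put $S(R)=RY_q(R,m)$ and $\tilde S(R)=RY_{q-1}(R,m+1)$. Since $k\ge1$, Lemma 4 shows that $S'=Y(1-\varepsilon)$ is positive and decreasing. For $q\ge2$ the same holds for $\tilde S'$, and

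$$\tilde S'((1+c)R)=Z(1-\tilde\varepsilon)<Y(1-\varepsilon).$$

For $q=1$ we have $\tilde S=0$. In both cases,

$$\tilde S'((1+v)R)<S'(R)\qquad\text{for all }v\ge c.\tag{23}$$

We show by induction on $q$ that (6) implies $y_q(t,\pi)\le Y_q(\mu t,m)$. Follow the no-sale path of $(q,t,\pi)$. By (6), $v(x)\ge c$. The belief $\pi^{1,x}$ has mean $(1+v)\mu_0$, and satisfies (6) with $(q-1,m+1)$ in place of $(q,m)$. By induction, or trivially if $q=1$,

$$(1+v)z\le\tilde S((1+v)R)/R .$$

Put $d(x)=y(x)-Y(R(x))$, so that $d(\xi)=0$. At any $x<\xi$ with $d\ge0$, we have $a(y)\ge a(Y)$. Since $Y'<0$, (18) gives

$$\frac{d'}{\mu_0}=(1+v)(y-z)+Y'\Big(\frac1{a(y)}+vR\Big)\ge(1+v)\,d+F(v),$$

where, for the current value of $R$,

$$F(v)=Y+\frac{Y'}{a(Y)}+v\,S'(R)-\frac{\tilde S((1+v)R)}R .$$

Equation (19) says that $F(c)=0$. By (23), $F$ is strictly increasing on $[c,\infty)$. Therefore $d'>0$ wherever $d>0$. If $d$ were ever positive, it could not return to $0$ at $\xi$. Hence $d\le0$ throughout.

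If $d(0)=0$ and $v(0)>c$, then $d'(0)>0$, which is impossible. So the inequality is strict when $cv^2(\pi)>1/m$. Applying the strictly decreasing function $P$ gives the price comparison.

A Gamma prior with shape $m'<m$ has $cv^2(\pi^{n,x})=1/(m'+n)$, which proves (i). Taking $m=\infty$ proves (ii). ■

**Proof of Theorem 6.** The first-order condition in (2) is $y=\alpha(p)/h(p)$, and its right side is strictly decreasing in $p$. Since $p^0h(p^0)=1$, the function $P$ is a strictly decreasing map of $(0,r]$ onto $[p^0,\bar p)$.

If $h=\beta$ on that interval, then $\alpha(P(y))=\beta y$. Theorem 5 then shows that (c) implies (a). Clearly (a) implies (b).

Assume (b). Put $\rho_0=1/\alpha(p^0)$, and define

$$g(\rho)=r\rho\quad(0\le\rho\le\rho_0),\qquad g(\rho)=\alpha^{-1}(1/\rho)\quad(\rho\ge\rho_0).$$

On $[\rho_0,\infty)$ we have $g'(\rho)=1/(\rho\,h(g(\rho)))$, which equals $r$ at $\rho_0$. So $g$ is concave and continuously differentiable. Also $p\le g(1/\alpha(p))$ whenever $\alpha(p)>0$.

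We first show that, for a prior supported on one or two positive points,

$$J_q(q,\pi)/q\to E\,g(\Lambda)\qquad(q\to\infty).\tag{24}$$

This is the fluid limit of Gallego and van Ryzin (1994) with a short learning phase added. The tangent to $g$ at $\lambda$ gives

$$\lambda\alpha(p)\,p\le\big[g(\lambda)-\lambda g'(\lambda)\big]\lambda\alpha(p)+\lambda g'(\lambda).$$

The bracket is nonnegative, and at most $q$ units are sold. Integrating over a season of length $q$ shows that, given $\Lambda=\lambda$, any policy earns at most $qg(\lambda)$ in expectation.

For the lower bound, post $p^0$ for time $\sqrt q$. By the law of large numbers, this identifies $\Lambda$ with probability tending to one and uses $o(q)$ units in probability. Then hold the price $\max\{p^0,g(\lambda)\}$ for the identified value $\lambda$. Revenue divided by $q$ tends to $g(\Lambda)$ in probability, and Fatou's lemma completes the proof of (24).

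Rescaling time gives $J_q(q\rho,\pi)/q\to Eg(\rho\Lambda)$ for every $\rho>0$. When differentiable concave functions converge pointwise on an open interval to a differentiable function, their derivatives converge as well (Rockafellar 1970, Theorem 25.7). At $\rho=1$, with $\psi(\lambda)=\lambda g'(\lambda)$, we obtain

$$\mu\,y_q(q,\pi)\to E\psi(\Lambda),\qquad\mu\,y_q(q,\delta_\mu)\to\psi(\mu).$$

Since $P$ is strictly decreasing, (b) gives $E\psi(\Lambda)\le\psi(\mu)$ for every prior on two positive points. Hence $\psi$ is concave on $(0,\infty)$. Being nonnegative, it is also nondecreasing. On $[\rho_0,\infty)$, however, $\psi=1/(h\circ g)$ is nonincreasing. It is therefore constant there, which is (c). ■

**Proof of Proposition 7.** Here $a(y)=y$, $k=1$, $P(y)=-\ln y$ and $W=S$. Thus $Dp_q^*=\varepsilon$, and the first claim follows from Lemma 4. The jump equals $\ln(Y/Z)$. It vanishes at $R=0$, and $D\ln(Y/Z)=\tilde\varepsilon-\varepsilon>0$.

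To find its limit, we show by induction that $S(R)\uparrow q$. By (20),

$$DS=S(1-\varepsilon)=\frac{S\,\big[1+\tilde S((1+c)R)-S\big]}{1+cS}.$$

By Lemma 4, $DS>0$. Since $\tilde S$ increases to $q-1$ (and is zero for $q=1$), the function $S$ is increasing and bounded by $q$. If its limit were below $q$, then $DS$ would be bounded away from zero for large $R$, and $S$ would be unbounded. Hence $S\uparrow q$, and for $q\ge2$,

$$\frac YZ=\frac{(1+c)\,S(R)}{\tilde S((1+c)R)}\to(1+c)\frac q{q-1}.\qquad\blacksquare$$

**Proof of Proposition 8.** Tails of the optimal no-sale path are optimal, so

$$M_0(x)\,J_q^*(R(x),m)=\int_x^\xi M_1(w)\big[p(w)+J_{q-1}^*((1+c)R(w),m+1)\big]\,dw .$$

Differentiating and using (18) recovers equation (4) of Aviv and Pazgal:

$$p_q^*(R,m)=1+J_q^*(R,m)-J_{q-1}^*((1+c)R,m+1)+cS(R).$$

We have $p_q^*=\ln(R/S)$, and $S\to q$ by the preceding proof. Therefore

$$J_q^*(R,m)-J_{q-1}^*((1+c)R,m+1)=\ln\frac Rq-1-cq+o(1).$$

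For $q=1$ this gives $J_1^*(R,m)=\ln R-1-c+o(1)$. Apply the same formula with shape $m+1$, whose squared coefficient of variation is $c/(1+c)$. The case $q=2$ then becomes

$$J_2^*(R,m)=\Big[\ln\frac R2-1-2c\Big]+\Big[\ln((1+c)R)-1-\frac c{1+c}\Big]+o(1).$$

Subtracting $2J_1^*(R,m)$ gives the stated limit. ■
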